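# Random Delays Restore Almost-Global Consensus on Spheres over Strongly Connected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the consensus algorithm in which each agent replaces its state on the unit sphere in $\mathbb R^d$ by a normalized weighted sum of states. Over directed graphs, this algorithm is known to have attracting rotating motions that persist when the weights are perturbed. We show that such obstructions do not survive random communication delays. First, for every strongly connected graph and all diagonally dominant weights, any configuration of rank at least three that is not a fixed point can be driven to consensus by choosing the delays alone. Rank three is sharp. Second, for positive weights, the required delays are bounded in terms of the number of agents and the smallest normalized weight.

Our main result concerns independent random delays. For $d\ge3$ and almost every initial state, the trajectory almost surely either reaches consensus or approaches the fixed points at which an associated matrix has nullity at least $d$. If there are no such fixed points, consensus is reached for every $d\ge2$. This covers almost every positive weight matrix. If the weights also fluctuate, however slightly, consensus is reached on every strongly connected graph and in every dimension.

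## 1 Introduction

Agents that must agree on a direction have their states on a sphere. Continuous averaging rules then have undesired equilibria, and the natural goal is agreement from almost every initial state. For undirected networks this goal is well understood. We address it for directed networks.

The starting point is the algorithm of Thunberg and Sidorenko [10],

$$
x_i(k+1)=N\Big(\sum_{j=1}^n a_{ij}x_j(k)\Big),\qquad N(u)=\frac{u}{\|u\|},\qquad x_i(k)\in\mathbb S^{d-1}. \tag{1}
$$

We call $A=[a_{ij}]$ *admissible* if it is nonnegative, its graph is strongly connected, and $a_{ii}>\sum_{j\ne i}a_{ij}$ for all $i$. All weight matrices below are admissible.

For symmetric weights and $d\ge3$, Markdahl, Thunberg and Gonçalves [6] proved almost-global consensus in continuous time on every connected graph. A counterpart for (1) is given in [10]. That paper also shows that, on the complete directed graph, almost every weight matrix has only fixed points of rank one.

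Sidorenko and Thunberg [9] showed that this scarcity of fixed points does not imply consensus. For $d=2,3$, they found open sets of positive matrices for which (1) has attracting rotating motions. They also found sparse graphs on which full-rank fixed points exist for an open set of weights. They asked which further conditions give almost-global consensus over directed graphs.

We show that a condition on the timing of communication can take the place of symmetry. Consider the delayed form of (1),

$$
x_i(k+1)=N\Big(a_{ii}x_i(k)+\sum_{j\ne i}a_{ij}\,x_j\big(k-\tau_{ij}(k)\big)\Big), \tag{2}
$$

where the $\tau_{ij}(k)$ are nonnegative integers and $x_j(k)=x_j(0)$ for $k<0$. An agent's own state is never delayed. The results are the following.

- For all weights, every non-fixed configuration of rank at least three can be driven to consensus by finitely many delayed steps. This fails on the circle, so the dimension threshold agrees with that of the symmetric theory. See Section 2.
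- For positive weights, the delays can be bounded uniformly, however close the configuration is to a fixed point. See Section 3.
- Under random delays and for $d\ge3$, fixed points are the only remaining obstruction to almost-global consensus. Generic positive weights remove this obstruction. Arbitrarily small fluctuations of the weights remove it on every graph. See Section 4.

Randomization was used earlier in gossip algorithms on the circle [7]. There an agent follows at most one neighbor at a time, so the interaction graph changes. In (2), every neighbor enters every update with its prescribed weight.

Our proof uses invariant product sets, which come from the theory of asynchronous iterations [1]. The use of delays to destabilize a linear iteration goes back to Chazan and Miranker [3]. The geometric idea, that averaging sets in positive curvature enlarges them, is suggested by the Riemannian Brunn–Minkowski inequality [4], although that inequality is not used.

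## 2 Reaching consensus by choosing the delays

### 2.1 Notation and two basic properties

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$, and let $F_A$ denote the map (1). If $j\ne i$ and $a_{ij}>0$, then $j$ is a *neighbor* of $i$, and $i$ is a *listener* of $j$.

A fixed point satisfies $AX=SX$, where $S=\operatorname{diag}(s_i)$ and $s_i=\|\sum_ja_{ij}x_j\|$. Its *nullity* is $\dim\ker(A-S)$, which is at least $\operatorname{rank}X$. Put

$$
\mathcal F_d(A)=\{X\in(\mathbb S^{d-1})^n:\ X\text{ is a fixed point of nullity at least }d\}.
$$

A configuration is *hemispherical* if some $\xi$ satisfies $\xi^\top x_i>0$ for all $i$. For $n\le d$ almost every configuration is hemispherical, so we assume $n>d\ge2$.

A time $k$ is a *cut time* if $\tau_{ij}(l)\le l-k$ for all $l\ge k$ and all edges. No state older than a cut time is used again.

**Proposition 1.** *Suppose that $X(k_0)$ is hemispherical at a cut time $k_0$, and that $k,k+1,\dots,k+n$ are all cut times for infinitely many $k$. Then all agents converge to a common point. The weights may vary with time in a compact set of admissible matrices with the same graph.*

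**Proof.** Each denominator in (2) is at most the corresponding row sum. Hence $\xi^\top x_i(k)\ge\min_j\xi^\top x_j(k_0)>0$ for $k\ge k_0$. The points $x_i/\xi^\top x_i$ are therefore updated by convex combinations, with coefficients bounded below on the diagonal and on the edges. After a cut time $k\ge k_0$, they remain in the convex hull of their values at time $k$. Each run of $n$ undelayed steps reduces the diameter of this hull by a fixed factor. ∎

**Proposition 2.** *For any prescribed delays and admissible weights, possibly time-varying, the map $X(0)\mapsto X(k)$ is analytic and onto. In particular, $\operatorname{rank}X(k)=d$ for almost every $X(0)$.*

**Proof.** The denominators never vanish, so the map is analytic. Scaling all off-diagonal weights to zero gives a homotopy to the identity of $(\mathbb S^{d-1})^n$. The map thus has degree one and is onto. Consequently $\det(X(k)^\top X(k))$ is an analytic function, not identically zero, on a connected manifold. ∎

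### 2.2 Steering to a hemisphere

A *schedule* is a finite sequence of delays $\tau(0),\dots,\tau(T-1)$ with $\tau_{ij}(k)\le k$. A configuration $X(0)$ is *steerable* if some schedule makes $X(T)$ hemispherical. Continuing without delays then gives consensus.

**Theorem 1.** *For every admissible $A$, every configuration of rank at least three is either a fixed point or steerable.*

The proof, given in Appendix A, has three parts. If steering is impossible, the states that the agents can attain form an invariant product set. Switching between two inputs fills an arc, and repeating this shows that the factors have interior points. Finally, the largest caps inscribed in the factors can be enlarged, unless all agents lie on one great circle.

*Example 1: rank three is necessary.* Take an undirected ring of $n\ge5$ agents with edge weights $1$ and self-weights $\alpha>2$. Let $q=2\pi/n$, and choose $\delta>0$ with $q+2\delta<\pi/2$. Place agent $i$ on a fixed great circle at angle $iq+\varepsilon_i$, where $|\varepsilon_i|\le\delta$. For any such errors, delayed or not,

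$$
\alpha\sin(\varepsilon_i-\delta)+\sin(q+\varepsilon_{i+1}-\delta)+\sin(-q+\varepsilon_{i-1}-\delta)\le0.
$$

Thus the new error is at most $\delta$, and by symmetry it is at least $-\delta$. No delay sequence leads to consensus. For $d=2$, these configurations contain an open set.

In higher dimensions no weights behave in this way.

**Corollary 1.** *For $d\ge3$ and every admissible $A$, there is a deterministic delay sequence for which (2) reaches consensus from an open dense set of initial configurations.*

**Proof.** Enumerate a countable base of open sets, and suppose that a finite part of the sequence has been chosen. By Proposition 2, the next basic set contains a point whose current image has rank $d$ and is not fixed. Append a schedule that steers this image, followed by $n$ undelayed steps. A neighborhood of the point is then mapped to hemispherical configurations. Later schedules do not refer to times before their start, so Proposition 1 applies. ∎

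### 2.3 Configurations close to a great subsphere

For random delays, we need control over configurations that become almost rank-deficient. We obtain it by stretching the thin directions, which turns the sphere into an ellipsoid or, in the limit, a cylinder.

For a positive semidefinite $Q\in\mathbb R^{d\times d}$, put $|u|_Q=(u^\top Qu)^{1/2}$ and $\mathbb S_Q=\{y:|y|_Q=1\}$. A *pair* $(Y,Q)$ consists of such a matrix and a configuration $Y\in\mathbb S_Q^n$ of rank $d$. We apply (1) and (2) to pairs, using $N(u)=u/|u|_Q$. Diagonal dominance keeps the denominators positive. The words *fixed*, *hemispherical* and *steerable* keep their meaning.

The dynamics commute with linear changes of coordinates. Replacing $(Y,Q)$ by $(YM^{-1},MQM)$, where $M=(Y^\top Y)^{1/2}$, *normalizes* the pair so that $Y^\top Y=I_d$. Then $\operatorname{tr}Q=n$, so the set $\mathcal X$ of normalized pairs is compact.

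A full-rank $X\in(\mathbb S^{d-1})^n$ is recovered from its normalized pair as $X=YQ^{1/2}$. If a pair is fixed, then $AY=SY$, and hence

$$
YQ^{1/2}\in\mathcal F_d(A). \tag{3}
$$

**Proposition 3.** *If a pair is neither fixed nor steerable, then $d=2$ and $A$ has a fixed point of rank two.*

This is the statement proved in Appendix A. Theorem 1 follows by restricting to the span of the agents and taking $Q=I$.

## 3 A uniform delay bound for positive weights

Long delays can make a rotating agent appear at distant positions. One might therefore expect the required delays to grow without bound as the rotation slows down. For positive weights, they do not.

Let $\mathcal A_\eta$ be the compact set of matrices with $\eta\le a_{ij}\le1$ for all $i,j$ and $a_{ii}\ge\sqrt2\sum_{j\ne i}a_{ij}$ for all $i$. The factor $\sqrt2$ is the one used in [9,10].

**Theorem 2.** *For every $n$ and $\eta>0$, there is an integer $D(n,\eta)$ with the following property. If $d\ge3$ and $A\in\mathcal A_\eta$, then every non-fixed pair can be steered by a schedule whose delays are at most $D(n,\eta)$. The same holds for every non-fixed configuration of rank at least three.*

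Appendix B shows that, near a fixed pair, a schedule of bounded length doubles the residual $\|F_A(Y)-Y\|_F$. The total length of the steering schedule may be large, but its delays remain bounded.

**Remark 1.** The proof uses positivity to propagate perturbations at first order. On sparse graphs, orthogonal neighbors can block this propagation, as in the cycles of antipodal pairs of [9]. Theorem 1 covers those graphs as well, through a second-order argument.

## 4 Consensus for strongly connected graphs with random delays

Let the arrays $\tau(k)=(\tau_{ij}(k))$, indexed by the edges, be independent and identically distributed with finite mean. Their law is *$D$-rich* if every array with entries at most $D$ has positive probability. It is *rich* if it is $D$-rich for all $D$. Independent geometric or Poisson delays on the edges are rich, however small their positive mean.

### 4.1 Constant weights

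**Theorem 3.** *Let $A$ be admissible and let the delay law be rich. For almost every initial configuration, the following hold with probability one.*

1. *If $d\ge3$, then either (2) converges to consensus or every limit point of $X(k)$ belongs to $\mathcal F_d(A)$.*
2. *If $d\ge2$ and $\mathcal F_d(A)=\emptyset$, then (2) converges to consensus.*

*In part 2, a $D$-rich law suffices for some finite $D=D(A)$. If $d\ge3$ and $A\in\mathcal A_\eta$, a $D(n,\eta)$-rich law suffices in both parts.*

**Proof.** By Proposition 2 and Fubini's theorem, for almost every $X(0)$, almost surely every $X(k)$ has rank $d$. Fix such an $X(0)$, and let $\pi(k)\in\mathcal X$ be the normalized pair of $X(k)$.

A given time is a cut time with probability

$$
p_0=\prod_{l\ge0}\mathbb P\big(\max_{i,j}\tau_{ij}(0)\le l\big).
$$

This is positive because every factor is positive and the mean is finite. The event that $k,\dots,k+n$ are all cut times has probability $\mathbb P(\tau(0)=0)^np_0>0$. By the ergodic theorem, it almost surely occurs for infinitely many $k$.

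Let $\mathcal C\subset\mathcal X$ be a compact set of steerable pairs. The pairs steered by a given schedule form an open set, so finitely many schedules suffice for $\mathcal C$. Let $p>0$ be the least of their probabilities.

Write $\mathcal G_k$ for the $\sigma$-field generated by the delays before time $k$. If $\pi(k)\in\mathcal C$, then with conditional probability at least $pp_0$ the appropriate schedule occurs and ends at a cut time. Proposition 1 gives

$$
\mathbb P(\text{consensus}\mid\mathcal G_k)\ge pp_0\qquad\text{whenever }\pi(k)\in\mathcal C. \tag{4}
$$

By Lévy's zero–one law, the left side tends almost surely to the indicator of consensus. Hence, almost surely, a trajectory that does not reach consensus visits $\mathcal C$ only finitely often.

Let $d\ge3$. By Proposition 3, all non-fixed pairs are steerable. They form an open subset of $\mathcal X$, which is exhausted by countably many compact sets. Thus, if consensus fails, every limit point of $\pi(k)$ is fixed. Part 1 follows from (3).

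If $\mathcal F_d(A)$ is empty, there is no fixed pair, and for $d=2$ there is no fixed point of rank two. Proposition 3 allows us to take $\mathcal C=\mathcal X$, which proves part 2. Only finitely many schedules are then used, which gives $D(A)$. The last assertion follows by using the schedules of Theorem 2. ∎

### 4.2 Graphs and weights without exceptional fixed points

For a graph $G$, let $\nu(G)$ be the largest value of $\dim\ker(A-S)$, where $A$ has graph $G$ and $S$ is diagonal.

**Corollary 2.** *In each of the following cases, rich random delays give almost-sure consensus from almost every initial configuration:*

1. *$G$ is complete and $d\ge2$, for almost every admissible weight matrix;*
2. *$G$ is strongly connected and $d=2$, for almost every admissible weight matrix on $G$;*
3. *$G$ is strongly connected and $d>\nu(G)$, for every admissible weight matrix on $G$.*

**Proof.** We check that $\mathcal F_d(A)=\emptyset$. This is immediate in case 3. Theorem 2 of [10] states that, in cases 1 and 2, the admissible matrices having a fixed point of rank at least two form a null set.

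At a rank-one fixed point $x_i=\epsilon_ie$, with $\epsilon_i=\pm1$, the matrix $S-A$ is similar to the Laplacian with edge weights $\epsilon_i\epsilon_ja_{ij}$. By the matrix-tree theorem, a principal minor of order $n-1$ is a nonzero polynomial in the weights. There are finitely many sign patterns. For almost every $A$, all these fixed points therefore have nullity one. ∎

Case 1 applies to almost every matrix in the open sets of counterexamples of [9].

*Example 2.* Suppose that $a_{i,i+b}>0$ for all $i\le n-b$, and that $a_{ij}=0$ for $j>i+b$. A vector in $\ker(A-S)$ is then determined by its first $b$ entries, so $\nu(G)\le b$. This includes grids of width $b$. With $b=1$, it includes directed cycles with arbitrary additional backward edges. Similarly, $\nu(G)\le2$ for a ring with arbitrary positive weights in the two directions.

**Remark 2.** The proof also shows that, for almost all weights on any strongly connected graph, every point of $\mathcal F_d(A)$ has rank at least three. For $d=3$ and such weights, the absence of full-rank fixed points therefore does ensure almost-global consensus under rich delays. This is the implication that [9] disproves for the undelayed algorithm.

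### 4.3 Fluctuating weights

Delays do not move fixed points, and by [9, Theorem 2] the set $\mathcal F_d(A)$ can be nonempty for an open set of sparse weights. Small fluctuations of the weights remove this exception.

**Theorem 4.** *Let $G$ be strongly connected and $d\ge2$. In (2), let the matrices $A(k)$ be independent and identically distributed, and independent of the delays. Suppose that their support is a compact set of admissible matrices with graph $G$, with nonempty interior in the space of weights on $G$. Then there is a finite $D$ such that every $D$-rich delay law gives almost-sure consensus from almost every initial configuration.*

*If $d\ge3$ and the support lies in $\mathcal A_\eta$, one can take $D=D(n,\eta)$, regardless of how small the support is.*

**Proof.** We first show that every pair is steerable for some constant matrix in the support.

Let $d\ge3$. Some edge joins two nonparallel states. Changing the weight of that edge alone destroys the fixed-point equation, if it holds. The pair is therefore not fixed for some matrix in the support, and Proposition 3 applies. For $d=2$, the proof of Corollary 2 provides a matrix in the support with $\mathcal F_2(A)=\emptyset$, and Proposition 3 applies again.

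A steering schedule remains successful when the pair and the weights at each step are changed slightly. The weights stay that close to the chosen matrix throughout the schedule with positive probability. Compactness now gives (4) with $\mathcal C=\mathcal X$, where $\mathcal G_k$ also includes the past weights. The proof of Theorem 3 applies unchanged, and Theorem 2 gives the last assertion. ∎

**Remark 3.** Small fluctuations without delays do not suffice. Each attracting orbit of [9] has a compact neighborhood, disjoint from the consensus set, that is mapped into its interior. This remains true for all nearby weights.

## 5 Conclusions

Over directed graphs, the undelayed algorithm can have non-consensus attractors that contain no fixed point. Under rich random delays and for $d\ge3$, rotating and chaotic motions cannot persist, whatever the graph and the weights. Almost-global consensus then follows from an algebraic condition on fixed points. With arbitrarily small fluctuations of the weights, strong connectivity suffices.

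The results are qualitative. The delay bounds come from compactness, and the time needed to leave an attractor of (1) may be very long. The proofs also allow an agent to use an older value after a newer one. We have not determined whether order-preserving delays suffice for $d\ge3$. Nor have we determined for which constant weights the second alternative in Theorem 3 has positive probability.

## Appendix A. Proof of Proposition 3 and Theorem 1

Fix $Q$ and write $|u|=|u|_Q$. Two points of $\mathbb S_Q$ lie in the same *fiber* if their difference is in $\ker Q$. For agent $i$ and an input $u$ with $|u|<a_{ii}$, put

$$
f_u(y)=N(a_{ii}y+u).
$$

A *box* is a product $K=K_1\times\dots\times K_n$ of nonempty closed subsets of $\mathbb S_Q$. Its input sets are $U_i=\sum_{j\ne i}a_{ij}K_j$. The box is *invariant* if $f_u(K_i)\subset K_i$ for all $i$ and all $u\in U_i$. A *trap* is an invariant box that contains no hemispherical configuration.

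### A.1 Fibers and arcs

The first lemma uses products of nonnegative matrices. See [8] for a related study of (1) on more general surfaces.

**Lemma 1.** *Suppose that $Y,Y'\in\mathbb S_Q^n$ differ only in agent $i$, and that $v=y_i'-y_i$ is a nonzero vector in $\ker Q$. Then some iterate of $Y$ or $Y'$ under $F_A$ is hemispherical.*

**Proof.** By induction, the two trajectories have the same diagonal matrices $S(k)$ of denominators. Thus $Y(k)=\Phi(k)Y$ and $Y'(k)=\Phi(k)Y'$, where

$$
\Phi(k)=S(k-1)^{-1}A\cdots S(0)^{-1}A.
$$

Every product of $n$ consecutive factors $S(l)^{-1}A$ has its entries in a fixed compact subset of $(0,\infty)$. Such matrices contract Hilbert's projective metric uniformly [2]. The nested cones $\Phi(k)^\top\mathbb R_+^n$ therefore shrink to a ray. In other words, the rows of $\Phi(k)$, scaled to have sum one, converge to a common vector $w$ with positive entries.

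After this scaling, all agents of the first trajectory converge to $Y^\top w$, and all agents of the second converge to $Y^\top w+w_iv$. One of these two vectors is nonzero, and we take it as $\xi$. ∎

Each factor of a trap therefore meets each fiber at most once. This gives three properties of traps.

**(T1)** *If $y\in K_i$ and $u\in U_i$ are linearly independent, then $Q$ is positive definite on their span, and the points $f_u^l(y)$ are distinct and converge to $N(u)$.*

If $Q$ were degenerate on the span, then $|\cdot|=|\ell(\cdot)|$ there, for a linear functional $\ell$ with $\ell(y)=1$. Since $|u|<a_{ii}$, also $\ell(f_u(y))=1$. The distinct points $y$ and $f_u(y)$ would share a fiber. The span thus meets $\mathbb S_Q$ in a circle, on which the angle to $N(u)$ decreases strictly to zero.

In particular, every nonzero input satisfies $|u|>0$.

**(T2)** *No three distinct points of $K_i$ are collinear.*

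Indeed, a line containing three points of $\mathbb S_Q$ has its direction in $\ker Q$.

**(T3)** *If $u,u'\in U_i$ are linearly independent and $u^\top Qu'>0$, then $K_i$ contains the arc $\Gamma=\{N((1-t)u+tu'):0\le t\le1\}$.*

Any point of $K_i$ is independent of one of the two inputs. Applying (T1) twice shows that both endpoints of $\Gamma$ lie in $K_i$, and that $Q$ is positive definite on the span of $\Gamma$.

Measure the angle $\theta$ from $N(u)$, and put $a=a_{ii}$ and $b=|u|$. On $\Gamma$ we have $\theta<\pi/2$, and $f_u$ has derivative

$$
\frac{a(a+b\cos\theta)}{a^2+2ab\cos\theta+b^2}\in(0,1).
$$

Thus $f_u$, and likewise $f_{u'}$, is a contraction of $\Gamma$ into itself. Since $b<a$, the map $f_u$ moves $N(u')$ less than halfway to $N(u)$. The same holds with the inputs exchanged, so $\Gamma=f_u(\Gamma)\cup f_{u'}(\Gamma)$.

The images of $\Gamma$ under all compositions of length $l$ therefore cover $\Gamma$. Each meets $K_i$, and their diameters tend to zero with $l$; compare [5]. Since $K_i$ is closed, it contains $\Gamma$.

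### A.2 Traps are finite or have interior points

**Lemma 2.** *Let $K$ be a trap. Either $K$ consists of finitely many fixed points, or there is a subspace $V$, of dimension at least two and with $Q$ positive definite on $V$, such that every $K_i$ lies in $V$ and has nonempty interior in $\mathbb S_Q\cap V$.*

**Proof.** If $K$ contains a non-fixed configuration, some factor is infinite by (T1). So assume that some $K_j$ is infinite.

By (T2), a listener of $j$ has infinitely many pairwise independent inputs. Their normalizations accumulate in the compact unit sphere of $\mathbb R^d/\ker Q$, so two of them satisfy the hypothesis of (T3). Hence the largest dimension $p$ of a smooth submanifold contained in a factor of $K$ is at least one.

*Passing a submanifold to a listener.* Let $M\subset K_j$ be a submanifold of dimension $p$, and let $i$ be a listener of $j$. Fix $c\in\sum_{l\ne i,j}a_{il}K_l$ and put

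$$
g(y)=N(a_{ij}y+c),\qquad y\in M.
$$

This map is undefined at no more than one point, and it is at most two-to-one by (T2). By the constant rank theorem, it is an immersion on a dense open subset of $M$. Choose $y_0$ in that subset, and put

$$
u_0=a_{ij}y_0+c,\qquad V=\operatorname{span}(u_0)+T_{y_0}M.
$$

Then $\dim V=p+1$. We claim that

$$
u\in U_i,\quad u^\top Qu_0>0\quad\Longrightarrow\quad u\in V. \tag{5}
$$

If such a $u$ were outside $V$, then by (T3) the set $K_i$ would contain $N((1-t)(a_{ij}y+c)+tu)$ for all $y\in M$ near $y_0$ and all $t\in[0,1]$. This map of $(y,t)$ is an immersion near $(y_0,0)$. We would obtain a submanifold of dimension $p+1$ in $K_i$, which is impossible.

By (5), $g$ maps a neighborhood of $y_0$ onto an open subset of $\mathbb S_Q\cap V$ contained in $K_i$. If $Q$ were degenerate on $V$, this subset would contain a segment of a fiber. Thus $Q$ is positive definite on $V$.

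*The subspace is common to all agents.* Repeat the construction with $M$ an open subset of $\mathbb S_Q\cap V$. The differences of points in any such subset span $V$. By (5), the new subspace contains $V$, so it equals $V$, and the new vector $c$ lies in $V$. By strong connectivity, every $K_j$ contains an open subset $M_j$ of $\mathbb S_Q\cap V$ whose points have the form $N(u)$ with $u\in U_j\cap V$.

*No point lies outside $V$.* Suppose that $y\in K_j\setminus V$. Apply the construction to $M_j$, and write $y_0=N(u)$ with $u\in U_j\cap V$. The points $f_u^l(y)\in K_j$ lie outside $V$, and they converge to $y_0$ by (T1). The inputs $a_{ij}f_u^l(y)+c$ then lie outside $V$ and converge to $u_0$. This contradicts (5). ∎

### A.3 Inscribed caps

**Lemma 3.** *Let $Q=I$, and let $K$ be a trap whose factors have nonempty interior in $\mathbb S^{d-1}$. Then $d=2$, and $K$ contains a fixed point of rank two.*

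**Proof.** Let $B(z,r)$ denote the closed cap with center $z$ and angular radius $r$. Let $r_i$ be the largest radius of a cap in $K_i$, and put $r=\min_ir_i>0$. We have $r<\pi/2$, since otherwise a generic open hemisphere would meet every factor.

*The centers form a fixed point.* Put

$$
Z_i=\{z:B(z,r)\subset K_i\}.
$$

Let $\mathcal R$ be the set of rotations through an angle at most $r$ in some plane, acting as the identity on its orthogonal complement. Then $B(z,r)=\mathcal Rz$. Since $F_A$ commutes with common rotations, $Z=\prod_iZ_i$ is invariant, and hence is a trap.

Every configuration in $Z$ has rank $d$. Otherwise, moving all agents through the angle $r$ toward a common normal would give a hemispherical configuration in $K$. Moreover, $Z_i$ has empty interior when $r_i=r$. By Lemma 2, $Z$ consists of fixed points. Choose $X\in Z$, and put $P_i=I-x_ix_i^\top$.

*Contacts.* For a unit vector $e\perp x_i$, let $R\in\mathcal R$ turn $x_i$ toward $e$ through the angle $r$. Call $R$ a *contact* of agent $i$, with direction $e$, if $Rx_i\in\partial K_i$. We prove the following statement.

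**(C)** *If $R$ is a contact of $i$ with direction $e$, and $j$ is a neighbor of $i$, then $x_j\in\operatorname{span}(x_i,e)$ and $x_j\ne-e$. Moreover, either $x_j=e$ or $R$ is a contact of $j$.*

The box with factors $K_l'=R^{-1}K_l$ is invariant and contains $X$. The point $x_i$ lies on $\partial K_i'$, and the cap $B(R^{-1}x_i,r)\subset K_i'$ has outer normal $e$ there.

Suppose that a curve $y(t)\in K_j'$, $t\ge0$, starts at $x_j$ and satisfies

$$
P_i\big(y(t)-x_j\big)=t^mw+o(t^m),\qquad e^\top w>0, \tag{6}
$$

for some $m\ge1$. Let $u(t)$ be the input of agent $i$ at $X$, with $x_j$ replaced by $y(t)$. Since $X$ is fixed, $P_iu(t)=a_{ij}P_i(y(t)-x_j)$.

Let $z(t)$ be the unit vector near $x_i$ with $P_iz(t)=-P_iu(t)/a_{ii}$. Then $f_{u(t)}(z(t))=x_i$. By (6), $z(t)$ lies in the interior of the cap for small $t>0$. The map $f_{u(t)}$ is a homeomorphism, because it projects a sphere radially from an interior point. Hence $x_i$ is interior to $K_i'$, a contradiction. No curve satisfies (6).

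If $x_j=-e$, the arc from $x_j$ toward $R^{-1}x_j$ lies in $K_j'$ and gives $P_i(y(t)-x_j)=(1-\cos t)e$. This is (6) with $m=2$, so $x_j\ne-e$.

Now let $x_j\ne\pm e$. If $x_j$ were interior to $K_j'$, moving it in the direction $P_je$ would give (6) with $m=1$, since $e^\top P_iP_je=\|P_je\|^2>0$. Thus $x_j\in\partial K_j'$. A point outside the rotation plane is moved by less than $r$, and would be interior to $B(R^{-1}x_j,r)\subset K_j'$. Hence $x_j$ lies in the plane, and $R$ is a contact of $j$. This proves (C).

*All agents lie in one plane.* Call an agent *pinned* if its contact directions are not contained in an open half-space of its tangent space. An agent with $r_i=r$ is pinned. Otherwise, moving the center slightly away from all contact points would increase its distance to $\partial K_i$.

By (C), a neighbor at $\pm x_i$ inherits all contacts of $i$, so it is pinned if $i$ is. The graph is strongly connected and $\operatorname{rank}X\ge2$. Therefore some pinned agent $i$ has a neighbor that is not parallel to $x_i$.

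This neighbor determines the plane of every contact of $i$. Since $i$ is pinned, its contact directions are exactly $e$ and $-e$ for some $e$, and its contacts are $R$ and $R^{-1}$. Apply (C) to both. Every neighbor of $i$ lies in the plane, differs from $\pm e$, and has both contacts.

The same argument applies to each of these neighbors. By strong connectivity, all agents lie in one plane. Since $\operatorname{rank}X=d$, we obtain $d=2$. ∎

### A.4 From schedules to traps

Let $(Y,Q)$ be neither fixed nor steerable. A *history* is a finite trajectory of (2) starting at $Y$. An input $\sum_{j\ne i}a_{ij}h_j$ is *available* to agent $i$ if each $h_j$ is a state of agent $j$ in the history. Available inputs remain available when the history is extended.

*Making all agents move.* No agent can visit two distinct points of one fiber. Otherwise a listener could use either point in its next update, and Lemma 1 would apply to the two outcomes.

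Since $Y$ is not fixed, some agent has an available input that is not parallel to its state. Using that input twice, the agent visits three distinct points. They lie in distinct fibers, so they are not collinear modulo $\ker Q$. Each of its listeners then has two available inputs that are linearly independent modulo $\ker Q$. One of these is not parallel to the listener's state, so the argument can be repeated.

We obtain a history $\mathcal H$ in which every agent has two available inputs that are independent modulo $\ker Q$.

*The attainable box.* Let $K_i$ consist of the points $y\in\mathbb S_Q$ with the following property. For every neighborhood $O$ of $y$, every extension of $\mathcal H$ has a further extension in which

**(R)** *each point of $\mathbb S_Q$ is carried into $O$ by some composition of $l$ maps $f_u$ with inputs available to $i$, for every sufficiently large $l$.*

The lower bound on $l$ may depend on the starting point. The set $K_i$ is closed.

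Let $u,u'$ be the two inputs of agent $i$ in $\mathcal H$. The iterates of $f_u$ converge to $N(u)$ from every point outside the fiber of $-N(u)$. Modulo $\ker Q$, this is convergence on a sphere. The component in $\ker Q$ then obeys an affine recursion whose factor tends to $a_{ii}/(a_{ii}+|u|)<1$. One application of $f_{u'}$ leaves the exceptional fiber. Hence $N(u)\in K_i$.

Next, suppose that each $h_j$ either belongs to $K_j$ or is a state of agent $j$ in $\mathcal H$. Then

$$
f_w(K_i)\subset K_i\qquad\text{for }w=\sum_{j\ne i}a_{ij}h_j. \tag{7}
$$

To see this, fix $y\in K_i$. Use (R) to extend the history until each neighbor $j$ has visited a point close to $h_j$. An input $\tilde w$ close to $w$ is then available. Extend again to obtain (R) for a small neighborhood of $y$, and append $f_{\tilde w}$ to each composition.

Thus $K=\prod_iK_i$ is an invariant box. Its factors are infinite, since they contain the points $f_{u'}^l(N(u))$.

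Every configuration in $K$ can be approximated by a schedule. First extend the history until (R) holds for all agents, and then let them apply compositions of a common length simultaneously. Being hemispherical is an open condition and $Y$ is not steerable, so $K$ is a trap.

*Completion of the proof.* Let $V$ be the subspace given by Lemma 2. In (7), let $i$ be a listener of $j$, let $h_j=y_j$ be the initial state, and take the other $h_l$ in $K_l$. This gives $y_j\in V$ for every $j$. Since $\operatorname{rank}Y=d$, we have $V=\mathbb R^d$, and $Q$ is positive definite. After a linear change of coordinates, $Q=I$. Lemma 3 completes the proof. ∎

## Appendix B. Proof of Theorem 2

It suffices to treat pairs in a fixed dimension $3\le d<n$. We then take the largest of the finitely many resulting bounds, and treat a configuration as a pair in its span.

For $A\in\mathcal A_\eta$ and $(Y,Q)\in\mathcal X$, put $\rho=\|F_A(Y)-Y\|_F$.

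**Lemma 4.** *There are $T_1$ and $\rho_0>0$ with the following property. If $0<\rho\le\rho_0$ and $Y$ is not hemispherical, then a schedule of length at most $T_1$ leads to a pair whose residual, after normalization, is at least $2\rho$.*

The lemma implies the theorem. The triples $(A,Y,Q)$ with $\rho\ge\rho_0$ form a compact set. By Proposition 3 and continuity, they can all be steered in at most some number $T_2$ of steps. Apply Lemma 4 repeatedly until the configuration is hemispherical or $\rho\ge\rho_0$. No block refers to a time before its start, so all delays are at most $\max(T_1,T_2)$.

### B.1 Linearization

Suppose that Lemma 4 is false. Then there are non-hemispherical triples $(A_m,Y_m,Q_m)$ with $0<\rho_m\to0$, for which no schedule of length at most $m$ doubles the residual. Pass to a subsequence such that

$$
(A_m,Y_m,Q_m)\to(A,Y,Q),\qquad \frac{F_{A_m}(Y_m)-Y_m}{\rho_m}\to b\ne0.
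$$

The limit pair is fixed, has rank $d$, and is not hemispherical. Put

$$
P_iv=v-(y_i^\top Qv)y_i,\qquad c_{ij}=y_i^\top Qy_j,\qquad \sigma_i=s_i-a_{ii}=\sum_{j\ne i}a_{ij}c_{ij}.
$$

For each fixed schedule, $(Y_m(k)-Y_m)/\rho_m$ converges to the solution of

$$
s_iv_i(k+1)=a_{ii}v_i(k)+\sum_{j\ne i}a_{ij}P_iv_j\big(k-\tau_{ij}(k)\big)+s_ib_i,\qquad v(0)=0. \tag{8}
$$

Here $b_i$ and $v_i(k)$ lie in the range of $P_i$. The matrices that normalize $Y_m(k)$ tend to the identity. Hence, for every schedule, the limiting residual with rows

$$
s_i^{-1}\sum_ja_{ij}P_iv_j(k)-v_i(k)+b_i \tag{9}
$$

has norm at most two.

*The solutions are uniformly bounded.* The kernel of $P_i$ is $\operatorname{span}(y_i)$. Since $\operatorname{rank}Y\ge3$, two independent states remain after any agent is removed. Thus there is $\kappa>0$ such that $\max_{i\ne j}\|P_iv\|\ge\kappa\|v\|$ for all $j$ and $v$.

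Given a state $v_j(k)$, let a suitable agent $i\ne j$ use either $v_j(k)$ or $v_j(0)=0$ in its next update. The two outcomes differ only in agent $i$, by at least a fixed multiple of $\|v_j(k)\|$. Their residuals (9) then differ, at a suitable agent other than $i$, by at least a fixed multiple of $\|v_j(k)\|$. This proves boundedness.

*An inclusion of convex sets.* Choose an infinite delay sequence in which each agent holds every choice of past times for its neighbors during arbitrarily long runs. There are only countably many such choices. Let $C_j$ be the closed convex hull of the states of agent $j$, and put $E_j=C_j-C_j$. These sets are compact, convex and symmetric. They are not all $\{0\}$, because $b\ne0$.

Averaging (8) over longer and longer runs with a constant input, and then taking closed convex hulls, gives

$$
\sum_{j\ne i}a_{ij}P_iC_j+s_ib_i\subset\sigma_iC_i.
$$

Therefore

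$$
\sum_{j\ne i}a_{ij}P_iE_j\subset|\sigma_i|E_i. \tag{10}
$$

### B.2 The inclusion is impossible

Let $W\ne\{0\}$ be the span of all the sets $E_j$. Since all weights are positive, (10) gives

$$
P_iW=\operatorname{span}E_i\subset W.
$$

For each $i$, it follows that either $y_i\in W$ or $y_i^\top QW=0$. Let $J$ be the set of agents of the second kind. There are three cases.

*Case 1: $W$ contains a nonzero vector $v\in\ker Q$.* Then $P_iv=v$ for all $i$, so $t_i=\max\{t:tv\in E_i\}$ is positive. By (10),

$$
\sum_{j\ne i}a_{ij}t_j\le|\sigma_i|t_i\le\Big(\sum_{j\ne i}a_{ij}\Big)t_i.
$$

Taking $t_i$ minimal shows that all $t_j$ are equal. Equality then holds for every $i$. For each $i$, the numbers $c_{ij}$ with $j\ne i$ are thus all $1$ or all $-1$. With at least three agents, this forces all of them to be $1$. Then $Y$ is hemispherical, with $\xi=Qy_1$, a contradiction.

*Case 2: $W\cap\ker Q=\{0\}$ and $J\ne\emptyset$.* Some agent lies outside $J$, since the $y_i$ span $\mathbb R^d$ and $QW\ne0$. For $i\in J$, the map $P_i$ is the identity on $W$, the set $E_i$ spans $W$, and $c_{ij}=0$ for $j\notin J$.

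Take a linear functional that does not vanish on $W$, and let $h_j\ge0$ be its maximum on $E_j$. For $i\in J$, we have $h_i>0$ and

$$
\sum_{j\ne i}a_{ij}h_j\le|\sigma_i|h_i\le\Big(\sum_{j\in J\setminus\{i\}}a_{ij}\Big)h_i.
$$

Taking $h_i$ minimal over $J$ shows that $h_j=0$ outside $J$ and that $h_j$ is constant on $J$. Equality therefore holds for every $i\in J$. The functional was arbitrary, so $E_j=\{0\}$ for $j\notin J$. Hence $P_jW=0$, and $W$ is the line spanned by $y_j$.

Modulo $W$, the fixed-point equations for $i\in J$ read

$$
\sigma_iy_i=\sum_{j\in J\setminus\{i\}}a_{ij}y_j.
$$

If $|J|\le2$, the states in $J$ are parallel modulo $W$. If $|J|\ge3$, then $c_{ij}=1$ on $J$, as in Case 1. Modulo $W$, each of these states is then an average of the others with positive coefficients, so they all coincide. In both situations $\operatorname{rank}Y\le2$, a contradiction.

*Case 3: $W\cap\ker Q=\{0\}$ and $J=\emptyset$.* Then $W=\mathbb R^d$ and $Q$ is positive definite, so we may take $Q=I$. Each $E_i$ contains a ball about the origin of $y_i^\perp$. Let $r>0$ be the largest radius that works for all $i$. For some $i$ and some unit vector $e\perp y_i$, the maximum of $e^\top v$ on $E_i$ equals $r$. By (10),

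$$
r\sum_{j\ne i}a_{ij}\|P_je\|\le|\sigma_i|\,r\le r\sum_{j\ne i}a_{ij}|c_{ij}|.
$$

On the other hand,

$$
\|P_je\|^2=1-(e^\top y_j)^2\ge c_{ij}^2,
$$

with equality only if $y_j\in\operatorname{span}(y_i,e)$. All agents therefore lie in one plane, which contradicts $d\ge3$.

This proves Lemma 4 and Theorem 2. ∎
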